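\documentclass[11pt,a4paper]{article}

\title{\bf A note on the correlation inequality of Lim and Luo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amssymb,amsmath,amsfonts,amsthm}

\def\R{\mathbb{R}}
\def\D{\mathcal{D}}
\def\d{\textup{d}}
\def\vol{\textup{vol}}
\def\fin{\hfill$\square$}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\maketitle

\begin{abstract}
Let $\mu$ be a probability measure on $\R^d$ with a radial density, $A$ a
convex set containing the origin, and $B$ a ball centered at the origin. We
give a short proof of the known inequality $\mu(A\cap B)\geq\mu(A)\mu(B)$,
the main theorem of [arXiv:1011.4166]. The proof compares $A$ with a single
cone, and uses only two inclusions of sets and the homogeneity of volume.
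It also gives an exact formula for the difference of the two sides.
\end{abstract}

\section{Introduction}

Denote by $\gamma_d$ the standard Gaussian measure on $\R^d$. According to
the Gaussian correlation inequality,
  \begin{equation}\label{gci}
  \gamma_d(A\cap B)\geq\gamma_d(A)\gamma_d(B)
  \end{equation}
whenever $A$ and $B$ are convex and symmetric about the origin. Pitt
\cite{Pitt} settled the planar case, Harg\'e \cite{Harge} the case where one
set is an ellipsoid, and Royen \cite{Royen} the general case. Nakamura and
Tsuji \cite{NT} showed that it suffices for the two convex sets to have the
same Gaussian barycenter. When $B$ is a centered ball, much less is needed of
$A$. Cordero-Erausquin \cite[Proposition 1]{Cordero} treated certain
nonsymmetric sets $A$ by optimal transport, and Lim and Luo
\cite[Theorem 1.1]{LL} obtained the following statement, for continuous and
positive $\rho$.

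\begin{theorem}\label{thm-1}
Let $\rho:\R_+\to\R_+$ be a Borel function such that $\d\mu=\rho(|x|)\,\d x$
is a probability measure on $\R^d$. If $A$ is a convex set containing $0$ and
$B$ is a ball with center $0$, then
  \begin{equation}\label{main}
  \mu(A\cap B)\geq\mu(A)\mu(B).
  \end{equation}
\end{theorem}

The proof in \cite{LL} approximates ${\bf 1}_A$ by continuous functions,
differentiates in the radius of $B$, and studies the sign of the derivative.
The simplest earlier proof that we know is older, and is due to Schechtman,
Schlumprecht and Zinn. Their Proposition 5 in \cite{SSZ}, on star-shaped sets
averaged over rotations, already contains Theorem \ref{thm-1}. When $B$ is a
ball, their argument factors $\mu$ in polar coordinates as a product
$\nu\otimes\sigma$, observes that the sections $A_\theta$ and $B_\theta$ along
each ray are nested, and integrates the resulting inequality
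$\nu(A_\theta\cap B_\theta)\geq\nu(A_\theta)\nu(B_\theta)$ over the directions
$\theta$.

Our proof needs no factorization of $\mu$, no measure on the sphere and no
inequality along rays. Let $C$ be the cone over $A\cap\partial B$. Then
\emph{$A$ contains $C$ inside the ball, and $C$ contains $A$ outside it}. A
dilation shows that $C$ is independent of $B$, and \eqref{main} follows in
one line. The complete argument is in Section 2.

We have not found this proof in the literature, but its ingredients are
familiar. The independence of cones and balls is classical. Comparing two
objects that cross only once is the idea of the Neyman--Pearson lemma
\cite{NP} and of a standard proof of Chebyshev's integral inequality; see
also \cite[Lemma 2.3]{PW} for a one-dimensional version. Figalli, Maggi and
Pratelli \cite{FMP} compare a planar set with a strip that meets a given
circle in the same length.

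Lim and Luo also prove a result for product measures
\cite[Theorem 1.2]{LL}, again with continuous and positive densities.

\begin{theorem}\label{thm-2}
Let $\mu=\mu_1\otimes\cdots\otimes\mu_d$, where each
$\d\mu_i=\rho_i(|x_i|)\,\d x_i$ is a probability measure on $\R$ with
$\rho_i\geq0$ Borel. Let $A\subset\R^d$ be a convex set which is mapped into
itself by the orthogonal projection onto each coordinate hyperplane. Then
\eqref{main} holds for every ellipsoid
$B=\{x\in\R^d:\sum_{i=1}^d x_i^2/a_i^2\leq1\}$ with $a_1,\dots,a_d>0$.
\end{theorem}

For completeness we deduce this in Section 3 from the one-dimensional case of
the result of Section 2. The induction used there is the usual proof of
Harris's inequality \cite{Harris} and is not new; compare
\cite[Section 2]{SSZ}. In Section 4 we compute the difference between the two
sides of \eqref{main} and describe the cases of equality.

\section{Proof of Theorem \ref{thm-1}}

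Throughout this section $\mu$ is the measure of Theorem \ref{thm-1}, $\vol$ is
Lebesgue measure, and $B_t=\{x\in\R^d:|x|\leq t\}$. We call $C\subset\R^d$ a
\emph{cone} if $tC=C$ for all $t>0$, and we call $A\subset\R^d$
\emph{star-shaped} if $tA\subset A$ for all $t\in[0,1]$.

\begin{lemma}\label{lem-cone}
If $C$ is a Borel cone and $r>0$, then $\mu(C\cap B_r)=\mu(C)\mu(B_r)$.
\end{lemma}

\noindent{\bf Proof.} Put $c=\vol(C\cap B_1)/\vol(B_1)$. By dilation,
$\vol(C\cap B_t)=c\,\vol(B_t)$ for every $t\geq0$. Hence the measures
${\bf 1}_C\,\d x$ and $c\,\d x$ have the same image under $x\mapsto|x|$.
Integrating $\rho{\bf 1}_{[0,r]}$ and $\rho$ against this image gives
$\mu(C\cap B_r)=c\,\mu(B_r)$ and $\mu(C)=c$. \fin

\begin{theorem}\label{thm-star}
Inequality \eqref{main} holds for every star-shaped Borel set $A$ and every
ball $B=B_r$, $r>0$.
\end{theorem}

\noindent{\bf Proof.} Consider the Borel cone
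  \begin{equation}\label{cone}
  C=\{x\neq0:\ rx/|x|\in A\}.
  \end{equation}
If $0<|x|\leq r$, then $x$ lies on the segment from $0$ to $rx/|x|$. If
$|x|>r$, then $rx/|x|$ lies on the segment from $0$ to $x$. As $A$ is
star-shaped, this gives
  \begin{equation}\label{incl}
  C\cap B\subset A\qquad\mbox{and}\qquad A\setminus B\subset C.
  \end{equation}
Therefore
  $$\mu(A\cap B)\,\mu(B^c)\ \geq\ \mu(C\cap B)\,\mu(B^c)
  \ =\ \mu(C\setminus B)\,\mu(B)\ \geq\ \mu(A\setminus B)\,\mu(B),$$
the two middle terms being equal to $\mu(C)\mu(B)\mu(B^c)$ by Lemma
\ref{lem-cone}. Adding $\mu(A\cap B)\mu(B)$ to both ends yields
\eqref{main}. \fin

\medskip

\noindent{\bf Proof of Theorem \ref{thm-1}.} The boundary of a convex set is
Lebesgue null, so we may replace $A$ and $B$ by their closures. A closed
convex set containing $0$ is Borel and star-shaped. Thus Theorem
\ref{thm-star} applies, unless $B$ has radius $0$, in which case both sides
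of \eqref{main} vanish. \fin

\begin{remark}
Rotations played no role. The proofs above hold word for word when $|\cdot|$
is an arbitrary norm, provided that the same norm defines both $\mu$ and $B$.
\end{remark}

\section{Proof of Theorem \ref{thm-2}}

Write $\mu(f)=\int f\,\d\mu$. Let $\D_d$ be the class of Borel functions
$f:\R^d\to[0,1]$ such that
  $$f(x_1,\dots,tx_i,\dots,x_d)\geq f(x)
  \quad\mbox{for all }x\in\R^d,\ 1\leq i\leq d,\ t\in[0,1].$$

\begin{theorem}\label{thm-prod}
Let $\mu$ be as in Theorem \ref{thm-2}. If $f,g\in\D_d$ and $g$ is even in
each variable, then $\mu(fg)\geq\mu(f)\mu(g)$.
\end{theorem}

\noindent{\bf Proof.} Let $d=1$ and $s,u\in[0,1]$. The set $\{f>s\}$ is
star-shaped, and up to a null set $\{g>u\}$ is $\emptyset$, $\R$ or an
interval $[-r,r]$ with $r>0$. Hence
  $$\mu(\{f>s\}\cap\{g>u\})\geq\mu(\{f>s\})\,\mu(\{g>u\}),$$
trivially in the first two cases and by Theorem \ref{thm-star} in the third.
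Integration over $(s,u)\in[0,1]^2$ proves the claim.

For $d\geq2$, put $\mu'=\mu_1\otimes\cdots\otimes\mu_{d-1}$ and, for
$y\in\R^{d-1}$, let $F(y)=\mu_d(f(y,\cdot))$ and $G(y)=\mu_d(g(y,\cdot))$.
Then $F,G\in\D_{d-1}$ and $G$ is even in each variable. Applying the case
$d=1$ for each fixed $y$, and then the induction hypothesis, we get
  $$\mu(fg)\geq\mu'(FG)\geq\mu'(F)\mu'(G)=\mu(f)\mu(g).$$
This completes the induction. \fin

\medskip

\noindent{\bf Proof of Theorem \ref{thm-2}.} Passing to the closure changes
$A$ by a null set and preserves its assumed properties, so let $A$ be closed.
With each of its points, $A$ contains the segments joining that point to its
projections on the coordinate hyperplanes. This says that
${\bf 1}_A\in\D_d$. The function ${\bf 1}_B$ belongs to $\D_d$ and is even in
each variable. Now take $f={\bf 1}_A$ and $g={\bf 1}_B$ in Theorem
\ref{thm-prod}. \fin

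\section{The remainder in \eqref{main}}

We return to the radial measure $\mu$ of Section 2. The inclusions
\eqref{incl} show exactly what is lost in the inequality.

\begin{proposition}\label{prop-rem}
Let $A$ be a star-shaped Borel set, $B=B_r$ with $r>0$, and $C$ the cone
\eqref{cone}. Then
  \begin{equation}\label{rem}
  \mu(A\cap B)-\mu(A)\mu(B)
  =\mu(B^c)\,\mu(A\setminus C)+\mu(B)\,\mu(C\setminus A).
  \end{equation}
In particular, if $0<\mu(B)<1$, then equality holds in \eqref{main} if and
only if $A$ differs from a Borel cone by a $\mu$-null set.
\end{proposition}

\noindent{\bf Proof.} By \eqref{incl}, we have $A\setminus C\subset B$ and
$C\setminus A\subset B^c$. Consequently
  $$({\bf 1}_A-{\bf 1}_C)\big({\bf 1}_B-\mu(B)\big)
  =\mu(B^c)\,{\bf 1}_{A\setminus C}+\mu(B)\,{\bf 1}_{C\setminus A}$$
at every point. Since ${\bf 1}_C({\bf 1}_B-\mu(B))$ has integral zero by Lemma
\ref{lem-cone}, integration gives \eqref{rem}. If $0<\mu(B)<1$ and equality
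holds in \eqref{main}, then \eqref{rem} forces
$\mu(A\setminus C)=\mu(C\setminus A)=0$. The converse follows from Lemma
\ref{lem-cone}. \fin

\end{document}
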